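# Robustness Certifies MAP Inference in Graphical Models of Any Size, under Gaussian or Sampling Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what the robustness of a MAP configuration says about its correctness when the parameters of a discrete graphical model are estimated. Every variable is queried or observed, and *correct* means equal to the MAP configuration of the error-free model. Suppose that the log-parameters have centred, jointly Gaussian errors with arbitrary correlations. A wrong MAP configuration then survives all perturbations of $t$ standard errors per parameter with probability at most $2Q(t)$, where $Q$ is the normal tail. This bound is sharp and does not depend on the size of the model.

Our main contribution covers non-robust inferences as well. With probability at least $1-re^{-t^2/2}$, either the correct configuration is optimal under some perturbation of size $t$, or the configurations that are optimal under perturbations of size $3t$ have rank above $r$. An observable rank thus replaces the number of parameters in the union bound. We prove finite-sample versions of both results for Bayesian networks of any structure, fitted by relative frequencies to independent records from any distribution. For independent Gaussian errors of equal variance, and for correctly specified decomposable networks, the probability of a robust mistake also decays exponentially in the number of factors that it affects.

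## 1 Introduction

The parameters of a *probabilistic graphical model* (PGM), whether a *Markov random field* (MRF) or a *Bayesian network* (BN), are rarely known exactly. De Bock, de Campos and Antonucci [1] asked how precise they need to be for *maximum a posteriori* (MAP) inference. They gave an efficient method of global *sensitivity analysis* (SA), which finds the largest simultaneous perturbation $\epsilon^*$ of all parameters that leaves the MAP configuration unchanged. In their experiments, predictions with larger $\epsilon^*$ were more accurate, and later studies report the same effect [2, 3]. This paper turns such an analysis into a statistical guarantee.

A first distinction to make is between *simultaneous* and *pointwise* perturbations. A simultaneous perturbation is wide enough to contain all $M$ true parameters with high probability, which takes about $\sqrt{2\ln M}$ standard errors. A configuration that survives it is correct by a union bound, as in the stopping rule of [4]. A pointwise perturbation gives each parameter an ordinary confidence interval of two or three standard errors. In a large model it will usually exclude the true parameter vector, so surviving it appears to prove nothing.

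For choosing the best of several populations, however, an uncorrected comparison of winner and runner-up is known to be valid [5, 6]. This was recently extended to the top few coordinates of a correlated Gaussian vector [7]. Our first theorem establishes the corresponding fact for every PGM, using the conditioning argument of [8]. Smoothed analysis addresses a complementary question, namely how small a stability radius is likely to be [9].

A second distinction is between *robust* and *non-robust* inferences. Large models are seldom robust, and SA then returns a set of configurations. To our knowledge, the closest guarantee for such a set comes from the locally simultaneous inference of Zrnic and Fithian [10]. It corrects only for plausible alternatives, but finds them with a simultaneous perturbation, so its radius still grows with $M$. Sample splitting can avoid this dependence [11], but it does not validate an analysis of the full data. We show that a pointwise radius suffices to find the alternatives, and that one need only correct for their *rank*. The rank can be exponentially smaller than their number.

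The following example shows the mechanism in its simplest form.

**Example 1.** *Consider 1000 independent Boolean variables whose log-odds are estimated with independent standard normal errors. Accept the MAP configuration if every estimate exceeds 3 in absolute value. A given estimate does so with the wrong sign with probability at most .00135, so the union bound on accepting a wrong configuration is 1.35. Yet, whatever the true value, an estimate with the wrong sign is at least 369 times more likely to fall within 3 of zero than beyond. A wrong configuration is therefore accepted with probability at most .0027, and the same holds for any number of variables.*

Errors are thus accompanied by near-ties, which SA detects. We prove that this remains so when the variables interact and the errors are dependent. Section 2 treats robust inferences under Gaussian errors, and Section 3 treats non-robust ones. Section 4 replaces the Gaussian assumption by a finite sample. Section 5 returns to the two scenarios of [1], and Section 6 concludes. The proofs of the theorems are in the supplementary material.

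## 2 MAP Inference with Estimated Parameters

Let $\mathbf X=(X_1,\dots,X_n)$ be finite-valued variables. The PGM has $m\ge1$ estimated factors, over subvectors $\mathbf X_{I_1},\dots,\mathbf X_{I_m}$. It may also have known factors, such as indicators of the evidence, whose product we denote by $c$. We consider only configurations with $c(\mathbf x)>0$ and assume that there are at least two.

List the entries of the estimated factors in a nonnegative vector $\phi\in\mathbb R^M$. A configuration $\mathbf x$ uses one entry of each factor, and $\chi(\mathbf x)\in\{0,1\}^M$ marks these entries. A *MAP instantiation* for $\phi$ maximises the score

$$f_\phi(\mathbf x):=c(\mathbf x)\prod_{i:\,\chi_i(\mathbf x)=1}\phi_i .$$

We write $\phi^\circ$ for the true parameters and fix a MAP instantiation $\mathbf x^\circ$ for them, assumed to have positive score. We write $\phi$ for the estimate and $\tilde{\mathbf x}$ for its MAP instantiation, with ties broken by a fixed order. Let $d(\mathbf x,\mathbf y)$ be the number of estimated factors in which $\mathbf x$ and $\mathbf y$ use different entries. If each variable has an estimated factor of its own, as in a BN, then $d$ is at least the Hamming distance.

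A *perturbation* is a box $B=\prod_i[\ell_i,u_i]$ with $0\le\ell_i\le u_i$ and $u_i>0$. As in [1], its *E-admissible* instantiations are

$$\mathrm{Val}^*(B):=\Big\{\mathbf x:\ f_{\phi'}(\mathbf x)=\max_{\mathbf y}f_{\phi'}(\mathbf y)>0\ \text{ for some }\phi'\in B\Big\}.$$

We call $B$ *robust* if one configuration strictly outscores all others throughout $B$. Theorem 2 of [1] decides this with $O(n)$ MAP queries.

Until Section 4 we use the following error model.

**(G)** $\phi^\circ$ is positive and $\ln\phi_i=\ln\phi_i^\circ+\sigma_ig_i$. The scales $\sigma_i>0$ are known. The vector $g$ is centred Gaussian, with an unknown and possibly singular covariance matrix $\Sigma$ such that $\Sigma_{ii}\le1$ for all $i$.

The matching perturbation is rectangular on the logarithmic scale:

$$B_\epsilon:=\prod_i\big[\phi_ie^{-\epsilon\sigma_i},\ \phi_ie^{\epsilon\sigma_i}\big].$$

The *critical perturbation threshold* $\epsilon^*=\epsilon^*(\phi)$ is the supremum of the levels at which $B_\epsilon$ is robust, or zero if there are none. By compactness, $B_\epsilon$ is robust exactly when $\epsilon<\epsilon^*$. Let $Q(t)$ be the probability that a standard normal variable exceeds $t$.

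**Theorem 1.** *Assume (G) and let $t>0$.*

*(a) The following inequality holds, with equality for some model:*

$$\Pr(\tilde{\mathbf x}\ne\mathbf x^\circ\text{ and }\epsilon^*>t)\le2Q(t)\Pr(\tilde{\mathbf x}\ne\mathbf x^\circ).\tag{1}$$

*(b) With probability at least $1-2Q(t)$, either $\epsilon^*\le t$, or else $\tilde{\mathbf x}=\mathbf x^\circ$ and $\epsilon^*(\phi^\circ)\ge\epsilon^*-t$.*

*(c) Let $\mathcal A$ be a Borel set of estimates, each with a unique MAP instantiation. Suppose that $\mathcal A$ is monotone, that is, closed under raising the entries which that instantiation uses and lowering the others. Suppose also that*

$$\Pr(\phi\in\mathcal A\text{ and }\tilde{\mathbf x}\text{ is not MAP for }\phi^\circ)\le\alpha$$

*for every $\phi^\circ$ and $\Sigma$ allowed by (G). Then $Q(\epsilon^*(\phi))\le\alpha$ for every $\phi\in\mathcal A$.*

In other words, $2Q(\epsilon^*)$ is a valid p-value for the hypothesis that the reported configuration is wrong. When the correlations are unknown, no monotone rule improves on it by more than a factor of two.

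At the 5% level, accepting when $\epsilon^*>1.96$ is valid, and no valid monotone rule accepts when $\epsilon^*<1.64$. With $M=10^4$, the union bound $MQ(t)$ would require about 4.42, which corresponds to five times as much data. These are frequentist statements: Eq. (1) bounds the probability of robustness given a mistake, and is not a posterior probability of a mistake.

Some assumption on the joint law of the errors is necessary.

**Example 2.** *Let all true log-odds in Example 1 equal 4. Let the estimates be exact, except that one variable, chosen uniformly, receives $-4$. Each estimate is exact with probability .999, but the MAP configuration is always wrong and always accepted.*

## 3 Certifying Non-Robust Inferences

### 3.1 The Rank of the E-admissible Set

Define the *rank* of a perturbation by

$$\rho(B):=\dim\operatorname{span}\{\chi(\mathbf x):\mathbf x\in\mathrm{Val}^*(B)\}.$$

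It equals one if $B$ is robust, and it never exceeds $M$ or $|\mathrm{Val}^*(B)|$. If $k$ variables of Example 1 are undecided, there are $2^k$ E-admissible instantiations, but the rank is $k+1$. Our main result is the following.

**Theorem 2.** *Assume (G) and let $t>0$. Then*

$$\mathbb E\left[\frac{\mathbf 1\{\mathbf x^\circ\notin\mathrm{Val}^*(B_t)\}}{\rho(B_{3t})}\right]\le e^{-t^2/2}.\tag{2}$$

*In particular, for every $r\ge1$,*

$$\Pr\big(\mathbf x^\circ\notin\mathrm{Val}^*(B_t)\text{ and }\rho(B_{3t})\le r\big)\le re^{-t^2/2}.\tag{3}$$

*Moreover, let $H$ be the event that, for some $\mathbf x,\mathbf y\in\mathrm{Val}^*(B_t)$, the true odds $f_{\phi^\circ}(\mathbf x)/f_{\phi^\circ}(\mathbf y)$ lie outside the range of $f_{\phi'}(\mathbf x)/f_{\phi'}(\mathbf y)$ over $\phi'\in B_t$. Then $\mathbb E[\mathbf 1_H/\rho(B_{3t})]\le2e^{-t^2/2}$.*

The theorem validates both the qualitative output of SA, which is the set of candidates, and the quantitative one, which is the bounds on their odds. It does so even when $B_t$ almost certainly excludes $\phi^\circ$. The dependence on the rank cannot be removed.

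**Example 3.** *Take $k$ Boolean variables with one unary factor each, with all true entries and all scales equal to one. Give the $j$th factor the errors $(z_j,-z_j)$, with independent standard normal $z_j$. The rank is at most $k+1$, and $\mathbf x^\circ\notin\mathrm{Val}^*(B_t)$ with probability $1-(1-Q(t))^k$. Any fixed confidence level therefore needs $t\ge(1-o(1))\sqrt{2\ln k}$, which matches Eq. (3) to first order.*

### 3.2 Computing a Confidence Set

The level can be chosen from the data. Let $\bar\rho$ be any upper bound on $\rho$ that is at most $M$. For $\alpha\in(0,1)$ and $j=0,1,\dots$, put

$$t_j:=\sqrt{2\ln\big(2^j(j+1)(j+2)/\alpha\big)},$$

and stop at the first $j$ with $\bar\rho(B_{3t_j})\le2^j$. By Eq. (3), the resulting set $\mathrm{Val}^*(B_{t_j})$ misses $\mathbf x^\circ$ with probability at most $\sum_j\alpha/((j+1)(j+2))=\alpha$.

Membership in this set takes one MAP query. Call the *favourite corner* of $\mathbf x$ the point of the box that equals $u_i$ on the entries used by $\mathbf x$ and $\ell_i$ elsewhere. This corner minimises every ratio $f(\mathbf y)/f(\mathbf x)$, so $\mathbf x$ is E-admissible exactly when it is MAP there.

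A bound $\bar\rho$ can be found by combining the test of [1] with the pruning idea of [12]. Assume that the evidence has been substituted and that all remaining factors are positive. For $S\subseteq[n]$, let $\mathbf y^S$ agree with $\mathbf y$ on $S$ and with $\tilde{\mathbf x}$ elsewhere. For each factor, let $\beta_k(\mathbf y)=1$ if $\mathbf y$ and $\mathbf y^S$ use the same entry. Otherwise let it be the upper value of the entry of $\mathbf y$ divided by the lower value of the entry of $\mathbf y^S$. Known factors have equal upper and lower values.

Start from $S=\emptyset$. While some $\mathbf y\ne\mathbf y^S$ has $\prod_k\beta_k(\mathbf y)\ge1$, add to $S$ the variables on which $\mathbf y$ differs from $\tilde{\mathbf x}$. Each search takes at most $n$ MAP queries on the original graph, so there are at most $n^2$ in all. At the end, every $\mathbf y\ne\mathbf y^S$ loses to $\mathbf y^S$ throughout the box. Hence all E-admissible instantiations agree outside $S$, and

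$$\rho\le\bar\rho:=1+\sum_{k=1}^m\big(|\mathrm{Val}(\mathbf X_{I_k\cap S})|-1\big),$$

where $\mathrm{Val}$ denotes the set of joint states. This bound may be loose, which enlarges the confidence set but does not affect its validity.

### 3.3 Independent Errors and the Size of a Mistake

When the errors are independent, even perturbations far below one standard error are informative.

**Theorem 3.** *Assume (G) with $\Sigma=I$ and all $\sigma_i$ equal, and let $t>0$.*

*(a) For every $\mathbf x$ with $d(\mathbf x,\mathbf x^\circ)\ge1$,*

$$\Pr\Big(\tilde{\mathbf x}=\mathbf x\text{ and }\epsilon^*>t/\sqrt{2d(\mathbf x,\mathbf x^\circ)}\Big)\le2Q(t)\Pr(\tilde{\mathbf x}=\mathbf x).$$

*(b) For every $\alpha\in(0,1)$, with probability at least $1-\alpha$, some $\mathbf x\in\mathrm{Val}^*(B_t)$ satisfies*

$$d(\mathbf x,\mathbf x^\circ)\le t^{-2}\ln\big(|\mathrm{Val}^*(B_{2t})|/\alpha\big).$$

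## 4 Global SA in PGMs Learned from Data

A Gaussian approximation may fail when there are far more parameters than records, so we now work with the sample itself.

**(S)** The data are $N$ independent records from an arbitrary distribution $R$ on a finite set. Entry $i$ is defined by two events $A_i\subseteq E_i$, with counts $a_i\le N_i$. Its true value is $\phi^\circ_i=R(A_i\mid E_i)$ and its estimate is $\phi_i=a_i/N_i$. Undefined ratios are given fixed values in $[0,1]$.

The events of different entries may overlap in any way. For an integer $s\ge1$, let $B^s$ be the box with sides

$$[\ell_i,u_i]:=\begin{cases}\left[\dfrac{\max\{a_i-s,0\}}{N_i},\ \dfrac{a_i+s}{N_i}\right]&\text{if }N_i>s,\\[2mm] [0,2]&\text{otherwise.}\end{cases}\tag{4}$$

This moves each count by $s$. As with the rectangular perturbations of [1], the entries are not renormalised.

**Theorem 4.** *Assume (S) and let $1\le s\le N$. Then*

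$$\Pr(\tilde{\mathbf x}\ne\mathbf x^\circ\text{ and }B^s\text{ is robust})\le e^{-s^2/(2N)}\Pr(\tilde{\mathbf x}\ne\mathbf x^\circ),\tag{5}$$

$$\mathbb E\left[\frac{\mathbf 1\{\mathbf x^\circ\notin\mathrm{Val}^*(B^s)\}}{\rho(B^{4s})}\right]\le e^{-s^2/(2N)}.\tag{6}$$

The scale $\sqrt N$ is necessary already for one fair coin. With $s=\lfloor t\sqrt N\rfloor$, a specified side wins robustly with probability tending to $Q(2t)$.

### 4.1 Markov Random Fields

If the factors are tables of empirical frequencies, each $E_i$ is the whole space. For $s<N$, Eq. (4) is then exactly the rectangular perturbation of [1, Eq. (7)], with half-width $\delta=s/N$. A robust mistake has probability at most $e^{-N\delta^2/2}$, whatever the graph and the numbers of variables and states.

For factors obtained in other ways, Sections 2 and 3 apply if (G) holds. An additive perturbation of half-width $\delta$ contains $B_t$ whenever $t\sigma_i\le\ln(1+\delta/\phi_i)$ for all $i$. The threshold computed in [1] therefore gives a lower bound on $\epsilon^*$.

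### 4.2 Bayesian Networks

In a BN, $E_i$ fixes the parents of a variable and $A_i$ also fixes its value. Theorem 4 holds for every directed acyclic graph, and $R$ need not factorise over it. The vector $\phi^\circ$ is the network that unlimited data would produce.

The $\epsilon$-contamination test of [1] also yields a certificate. Suppose that it succeeds for some $\epsilon<1$, and let $p$ be the smallest entry used by $\tilde{\mathbf x}$. Then $B^s$ is robust whenever $\delta:=s/\min_iN_i\le\epsilon p/2$. Indeed, for $q\le1$ and $p\le p'\le1$, cross-multiplication gives

$$\frac{q+\delta}{p'-\delta}\le\frac{(1-\epsilon)q+\epsilon}{(1-\epsilon)p'},$$

and the right-hand side is the ratio used in that test.

A BN is *decomposable* if the parents of each variable are pairwise adjacent. Markov chains, trees, and naive or tree-augmented naive Bayes models are examples. For these, Theorem 3(a) has a finite-sample counterpart.

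**Theorem 5.** *Assume (S) for a decomposable BN, with records drawn from that network and with $c$ the indicator of the evidence. For $1\le s\le N$ and every $\mathbf x\ne\mathbf x^\circ$,*

$$\Pr(\tilde{\mathbf x}=\mathbf x\text{ and }B^s\text{ is robust})\le\exp\Big(-\frac{s^2\,d(\mathbf x,\mathbf x^\circ)}{2N}\Big)\Pr(\tilde{\mathbf x}=\mathbf x).$$

## 5 Robustness and Accuracy

We report no new experiments, and instead compare the theorems with those of [1].

### 5.1 Structured Prediction

In the facial action unit experiment, the median threshold decreased as the Hamming error grew. Under the assumptions of Theorem 3, the median of $\epsilon^*$ among predictions at distance $d\ge1$ from $\mathbf x^\circ$ is at most $.48/\sqrt d$. This decreasing envelope agrees with the observed pattern. The comparison is only qualitative, because the experiment measured distance to the actual labels and its errors need not be independent Gaussians.

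### 5.2 Classification

Consider a BN classifier that answers only when $B^s$ is robust, with $s$ fixed in advance, and a test record drawn independently from $R$. Averaging Eq. (5) over the evidence gives

$$\Pr(\text{it answers and errs})\le\Pr(\text{it answers and the classifier }\phi^\circ\text{ errs})+e^{-s^2/(2N)}.$$

If the network is correctly specified, $\phi^\circ$ is the Bayes classifier.

For a correctly specified naive Bayes model with $m$ tables, every wrong class has $d=m$. Theorem 5 then reduces the last term to $e^{-ms^2/(2N)}$. Thus $s\ge\sqrt{2N\ln(1/\alpha)/m}$ suffices at level $\alpha$. The required perturbation shrinks as attributes are added, whereas a union bound makes it grow.

## 6 Conclusions

Under Gaussian or sampling errors, global SA certifies MAP inference with no correction for the size of the model. A robust answer needs no multiplicity correction, and a non-robust one needs only a correction for the rank of its alternatives. In the Gaussian case with unknown correlations, the critical threshold is optimal among monotone rules up to a factor of two in the error level.

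Our proofs do not cover variables that are summed out. Theorem 4 uses one value of $s$ for all entries, which is conservative for rare parent states. We also do not know the best enlargement factors in Eqs. (2) and (6).

---

# Supplementary Material

Write $v_{\mathbf x}:=\chi(\mathbf x)-\chi(\mathbf x^\circ)$, and let $\sigma\circ v$ denote the entrywise product. Under (G) we identify an error vector $g$ with the estimate it produces. The box $B_t$ then corresponds to the cube $g+[-t,t]^M$, and the log-odds of $\mathbf x$ against $\mathbf y$ are

$$\Delta_{\mathbf x,\mathbf y}(g)=\Delta_{\mathbf x,\mathbf y}(0)+\big\langle\sigma\circ(\chi(\mathbf x)-\chi(\mathbf y)),\,g\big\rangle.\tag{7}$$

## A Three Lemmas

The first lemma uses the conditioning argument of [8].

**Lemma 1.** *Let $g$ be as in (G). Let $C$ be a convex Borel subset of $\{h:\langle w,h\rangle>0\}$ with $\Pr(g\in C)>0$, and put $b:=\Sigma w/\sqrt{w^\top\Sigma w}$. Then $\|b\|_\infty\le1$ and, for $t>0$,*

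$$\Pr(g\in C\text{ and }g-tb\in C)\le2Q(t)\Pr(g\in C).$$

*Proof.* Since $C$ has positive probability, $w^\top\Sigma w>0$. The variable $z:=\langle w,g\rangle/\sqrt{w^\top\Sigma w}$ is standard normal and $b_i=\operatorname{Cov}(g_i,z)$, so $|b_i|\le1$. The residual $h:=g-zb$ is independent of $z$, and $\langle w,h\rangle=0$.

Given $h$, the values of $z$ with $h+zb\in C$ form an interval. If it has positive length, let its endpoints be $0\le z_0<z_1\le\infty$. The event of the lemma requires $z_0+t\le z\le z_1$. Its conditional probability, given $h$ and $g\in C$, is therefore at most

$$\frac{\max\{Q(z_0+t)-Q(z_1),0\}}{Q(z_0)-Q(z_1)}\le\frac{Q(z_0+t)}{Q(z_0)}\le\frac{Q(t)}{Q(0)}=2Q(t).$$

The last inequality holds because $Q$ is log-concave. Integrating over $h$ proves the claim. $\square$

For a box $B$, define its *witness* as the first maximiser, in a fixed order, of the score at the favourite corner of $\mathbf x^\circ$. The score of $\mathbf x^\circ$ is positive there, so the witness belongs to $\mathrm{Val}^*(B)$.

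**Lemma 2.** *(a) Suppose that $\mathbf x^\circ\notin\mathrm{Val}^*(B)$, and that $\phi_i^\circ>0$ whenever $\ell_i>0$. For the witness $\mathbf x$ and $v=v_{\mathbf x}$, we have $\ell_i>0$ whenever $v_i=1$, and*

$$\prod_{i:\,v_i=1}\frac{\ell_i}{\phi_i^\circ}\ \prod_{i:\,v_i=-1}\frac{\phi_i^\circ}{u_i}>1.\tag{8}$$

*In particular, $v\ne0$.*

*(b) The vectors $v_{\mathbf x}$ with $\mathbf x\in\mathrm{Val}^*(B)$ span a space of dimension at most $\rho(B)$.*

*Proof.* The witness strictly beats $\mathbf x^\circ$ at the corner, but does not beat it at $\phi^\circ$. The entries they share are positive in both cases. Cancelling them gives

$$c(\mathbf x)\prod_{v_i=1}\ell_i>c(\mathbf x^\circ)\prod_{v_i=-1}u_i,\qquad c(\mathbf x)\prod_{v_i=1}\phi^\circ_i\le c(\mathbf x^\circ)\prod_{v_i=-1}\phi^\circ_i.$$

The first inequality shows that the relevant $\ell_i$ are positive. Dividing it by the second gives Eq. (8).

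For (b), every $\chi(\mathbf x)$ has exactly $m$ ones. The linear map $w\mapsto w-m^{-1}(\sum_iw_i)\chi(\mathbf x^\circ)$ therefore sends $\chi(\mathbf x)$ to $v_{\mathbf x}$. $\square$

The next lemma replaces the union bound. It makes one change of measure per parameter and realises all of them on a single probability space. Its linear-algebraic step is the bound on total sensitivity from the theory of coresets (see [13]), proved here with an Auerbach basis.

**Lemma 3.** *Let $\omega$ be a random element, $F$ a measurable set of its values, and $r\ge1$ a measurable function. For $\omega\in F$, let $w(\omega)\in\mathbb R^M\setminus\{0\}$ be measurable, and put $\lambda_i:=|w_i|/\|w\|_1$. Let $\omega^1,\dots,\omega^M$ be random elements on a common probability space, each possibly undefined, and let $L_1,\dots,L_M$ be nonnegative functions such that*

$$\mathbb E\big[h(\omega^i)\,\mathbf 1\{\omega^i\text{ is defined}\}\big]=\mathbb E[h(\omega)L_i(\omega)]\quad\text{for all measurable }h\ge0.\tag{9}$$

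*Let $G:=\{i:\omega^i\text{ is defined and lies in }F\}$. Suppose that*

$$\dim\operatorname{span}\{w(\omega^i):i\in G\}\le r(\omega^j)\quad\text{for all }j\in G.\tag{10}$$

*Then*

$$\mathbb E\left[\frac{\mathbf 1_F(\omega)}{r(\omega)}\sum_i\lambda_i(\omega)L_i(\omega)\right]\le\Pr(G\ne\emptyset).$$

*Proof.* By Eq. (9), the left-hand side equals $\mathbb E\sum_{i\in G}\lambda_i(\omega^i)/r(\omega^i)$. We show that this sum is at most one for every outcome with $G\ne\emptyset$.

Let $W$ be the span in Eq. (10) and $q$ its dimension. Choose $b^1,\dots,b^q\in W$ of unit $\ell_1$-norm that maximise the absolute determinant, computed in any fixed basis of $W$. By Cramer's rule, every unit vector of $W$ is a combination of these with coefficients in $[-1,1]$. Hence $\lambda_i(\omega^i)\le\sum_{k=1}^q|b^k_i|$ for each $i\in G$. Summing over $i$ gives $\sum_{i\in G}\lambda_i(\omega^i)\le q$. By Eq. (10), every denominator $r(\omega^i)$ is at least $q$. $\square$

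## B Proof of Theorem 1

*(a)* For $\mathbf x\ne\mathbf x^\circ$, let $C_{\mathbf x}$ be the set of error vectors for which $\mathbf x$ is the unique MAP instantiation. It is convex by Eq. (7). Since $\Delta_{\mathbf x,\mathbf x^\circ}(0)\le0$, it lies in $\{h:\langle\sigma\circ v_{\mathbf x},h\rangle>0\}$.

If $\tilde{\mathbf x}=\mathbf x$ and $\epsilon^*>t$, then $g+[-t,t]^M\subseteq C_{\mathbf x}$. By Lemma 1, this has probability at most $2Q(t)\Pr(g\in C_{\mathbf x})$, a bound that is trivial if $C_{\mathbf x}$ is a null set. Summing over $\mathbf x\ne\mathbf x^\circ$ gives Eq. (1).

For equality, take two Boolean variables with unary factors, with all true entries and scales equal to one, and let $\mathbf x^\circ=(x_1,x_2)$. For a standard normal $z$, give $(x_1,\neg x_1)$ the errors $(z,-z)$ and $(x_2,\neg x_2)$ the errors $(-z,z)$. Almost surely $\tilde{\mathbf x}\ne\mathbf x^\circ$ and $\epsilon^*=|z|$.

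*(b)* Put $\epsilon^\circ:=\epsilon^*(\phi^\circ)$. If it is infinite, (a) suffices. Otherwise, let $C$ be the set of $h$ such that $\mathbf x^\circ$ is the unique MAP instantiation throughout $h+[-\epsilon^\circ,\epsilon^\circ]^M$. This set is open, convex and disjoint from every $C_{\mathbf x}$.

The true model is not robust at level $\epsilon^\circ$. So there are $\mathbf y\ne\mathbf x^\circ$ and $\delta\in[-\epsilon^\circ,\epsilon^\circ]^M$ with $\Delta_{\mathbf x^\circ,\mathbf y}(\delta)\le0$. For $h\in C$ we have $\Delta_{\mathbf x^\circ,\mathbf y}(h+\delta)>0$, and hence $\langle-\sigma\circ v_{\mathbf y},h\rangle>0$. Lemma 1 now gives

$$\Pr(\tilde{\mathbf x}=\mathbf x^\circ\text{ and }\epsilon^*>\epsilon^\circ+t)\le2Q(t)\Pr(g\in C).$$

Add the bounds for the sets $C_{\mathbf x}$. By disjointness, the total is at most $2Q(t)$.

*(c)* Fix $\phi\in\mathcal A$ with MAP instantiation $\mathbf x$ and finite threshold $\epsilon^*$, the infinite case being trivial. Put $\eta:=2\chi(\mathbf x)-\mathbf 1$.

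Some $\mathbf y\ne\mathbf x$ scores at least as high as $\mathbf x$ somewhere in $B_{\epsilon^*}$, and therefore at the corner with entries $\phi_ie^{-\epsilon^*\sigma_i\eta_i}$. Since $\mathbf y$ loses at $\phi$, we have $\chi(\mathbf y)\ne\chi(\mathbf x)$. So for any $\epsilon>\epsilon^*$, $\mathbf y$ strictly beats $\mathbf x$ at $\phi_i^\circ:=\phi_ie^{-\epsilon\sigma_i\eta_i}$.

Take these as the true parameters, with $g=z\eta$ and $z$ standard normal. When $z\ge\epsilon$, monotonicity puts the estimate in $\mathcal A$, with MAP instantiation $\mathbf x$. Thus $Q(\epsilon)\le\alpha$. Let $\epsilon$ decrease to $\epsilon^*$. $\square$

## C Proof of Theorem 2

For $i\in[M]$ and a sign $\eta$, let $e_i$ be the $i$th unit vector and define

$$g^{i,\eta}:=g+t\eta\,\Sigma e_i,\qquad L_i^\eta(g):=\exp\big(t\eta g_i-t^2\Sigma_{ii}/2\big)\ge\exp\big(t\eta g_i-t^2/2\big).$$

These satisfy Eq. (9) by the Gaussian shift formula. For singular $\Sigma$, this follows by writing $g$ as a linear image of a standard normal vector.

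Every entry of $\Sigma$ lies in $[-1,1]$, so any two of the points $g^{i,\eta}$ are within $2t$ in the maximum norm. The box $B_t$ at any one of them is therefore contained in the box $B_{3t}$ at any other. Consequently,

$$\mathrm{Val}^*\big(B_t(g^{i,\eta})\big)\subseteq\mathrm{Val}^*\big(B_{3t}(g^{j,\eta'})\big)\quad\text{for all }i,j,\eta,\eta'.\tag{11}$$

Let $F$ be the event $\mathbf x^\circ\notin\mathrm{Val}^*(B_t)$, and let $r:=\rho(B_{3t})$. On $F$, let $\mathbf x$ be the witness of $B_t$ and $w:=\sigma\circ v_{\mathbf x}$. Each nonzero $w_i$ has the sign $\eta_i:=1-2\chi_i(\mathbf x^\circ)$, which is not random. Taking logarithms in Eq. (8) gives $\sum_i\lambda_i\eta_ig_i>t$. By Jensen's inequality,

$$\sum_i\lambda_iL_i^{\eta_i}(g)\ge\exp\Big(t\sum_i\lambda_i\eta_ig_i-t^2/2\Big)\ge e^{t^2/2}\quad\text{on }F.$$

Apply Lemma 3 with $\omega^i:=g^{i,\eta_i}$. Condition (10) follows from Eq. (11) and Lemma 2(b). We obtain $e^{t^2/2}\,\mathbb E[\mathbf 1_F/r]\le1$, which is Eq. (2). Eq. (3) follows at once.

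On the event $H$, Eq. (7) provides an ordered pair $\mathbf x,\mathbf y\in\mathrm{Val}^*(B_t)$ such that $w:=\sigma\circ(v_{\mathbf x}-v_{\mathbf y})$ satisfies $\langle w,g\rangle>t\|w\|_1$. Choose the first such pair. The signs of $w$ are now random, but Jensen's inequality still gives

$$\sum_i\lambda_i\big(L_i^{+}+L_i^{-}\big)\ge e^{t^2/2}\quad\text{on }H.$$

Apply Lemma 3 once with $\omega^i=g^{i,+}$ and once with $\omega^i=g^{i,-}$. Condition (10) holds as before. Adding the two inequalities gives $e^{t^2/2}\,\mathbb E[\mathbf 1_H/r]\le2$. $\square$

## D Proof of Theorem 3

*(a)* Put $d:=d(\mathbf x,\mathbf x^\circ)$, so that $\|v_{\mathbf x}\|_2^2=2d$. In Lemma 1, applied to $C_{\mathbf x}$, we now have $b=v_{\mathbf x}/\sqrt{2d}$. If $\tilde{\mathbf x}=\mathbf x$ and $\epsilon^*>t/\sqrt{2d}$, both $g$ and $g-tb$ lie in $C_{\mathbf x}$. The claim follows.

*(b)* The shift used here, and again in Section F, is related to Ta-Shma's proof of the isolation lemma [14]. Let $\mathbf x(g)$ be the witness of $B_t(g)$, and put $K(g):=|\mathrm{Val}^*(B_{2t}(g))|$ and $\zeta:=2\chi(\mathbf x^\circ)-\mathbf 1$. The witness is MAP at $g+t\zeta$. So if $\mathbf x(g)=\mathbf x$, Eq. (7) gives $\langle v_{\mathbf x},g\rangle\ge t\|v_{\mathbf x}\|_2^2$, and hence

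$$e^{t^2d(\mathbf x,\mathbf x^\circ)}\le\exp\big(t\langle v_{\mathbf x},g\rangle-t^2\|v_{\mathbf x}\|_2^2/2\big).$$

Let $Y(g):=\{\mathbf x:\mathbf x(g+tv_{\mathbf x})=\mathbf x\}$. Applying the Gaussian shift formula to each $\mathbf x$ yields

$$\mathbb E\left[\frac{e^{t^2d(\mathbf x(g),\mathbf x^\circ)}}{K(g)}\right]\le\mathbb E\sum_{\mathbf x\in Y(g)}\frac1{K(g+tv_{\mathbf x})}.$$

Let $\mathbf x,\mathbf y\in Y(g)$. Then $\mathbf y$ is MAP at $g+t(v_{\mathbf y}+\zeta)$. Both $v_{\mathbf y}+\zeta$ and $v_{\mathbf x}$ have entries in $\{-1,0,1\}$, so this point is within $2t$ of $g+tv_{\mathbf x}$. It follows that $K(g+tv_{\mathbf x})\ge|Y(g)|$, and the right-hand side is at most one. Markov's inequality completes the proof. $\square$

## E Proof of Theorem 4

We regard the sample $D$ as a multiset. Put $\Lambda:=(1+s/N)^s$, so that $e^{s^2/(2N)}\le\Lambda\le2^s$. Write $(a)_s:=a(a-1)\cdots(a-s+1)$. As in [15], falling factorials will take the place of exponentials.

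*Step 1: two inequalities.* For the box $B^s$ we claim that

$$\frac{(a_i)_s}{(N_i)_s}\ge\Lambda\,\ell_i^s\ \text{ if }\ell_i>0,\qquad\qquad\frac{(N_i+s)_s}{(a_i+s)_s}\ge\frac{\Lambda}{u_i^s}.\tag{12}$$

If $\ell_i>0$, then $s<a_i\le N_i$, and for $0\le j<s$,

$$\frac{a_i-j}{N_i-j}\ge\frac{a_i-s}{N_i-s}\ge(1+s/N)\,\ell_i.$$

If $N_i>s$, then for $1\le j\le s$,

$$\frac{N_i+j}{a_i+j}\ge\frac{N_i+s}{a_i+s}\ge\frac{1+s/N}{u_i}.$$

If $N_i\le s$, then $u_i=2$, and the second claim holds because $\Lambda/2^s\le1$.

*Step 2: changing the counts.* Suppose that each of the counts $a_i$ and $N_i-a_i$ changes by at most $k$, and that $N_i$ and its new value $N_i'$ are positive. Then

$$|a_i'/N_i'-a_i/N_i|\le k/N_i.\tag{13}$$

Indeed, the ratio increases with the first count and decreases with the second. This gives $a_i'/N_i'\le(a_i+k)/N_i$ if $N_i-a_i>k$, and otherwise that bound is at least one. The lower bound is symmetric. Two facts follow.

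1. If $D'$ arises from $D$ by replacing at most $s$ records, the estimate from $D'$ lies in $B^s(D)$.
2. If $D'$ arises from $D$ by replacing at most $2s$ records, then $B^s(D')\subseteq B^{4s}(D)$.

For the second fact, the case $N_i\le4s$ is immediate because all sides lie in $[0,2]$. Otherwise $N_i'>N_i/2>s$. The centre then moves by at most $2s/N_i$, and the half-width $s/N_i'$ is at most $2s/N_i$.

*Step 3: the changes of measure.* From the same sample $D$ we construct one sample $D^i$ per entry.

Suppose first that $\mathbf x^\circ$ does not use entry $i$. If $N_i>s$ and $\phi_i^\circ>0$, choose $s$ of the records in $E_i$ uniformly, and replace them by independent draws from $R(\cdot\mid A_i)$. Set

$$L_i:=\frac{(a_i)_s}{(N_i)_s\,(\phi_i^\circ)^s}.$$

Otherwise leave $D^i$ undefined and set $L_i:=0$.

Suppose next that $\mathbf x^\circ$ uses entry $i$, so that $\phi_i^\circ>0$. If $N_i\le s$, set $D^i:=D$ and $L_i:=1$. If $N_i>s$, add $s$ independent draws from $R(\cdot\mid E_i)$ and then delete $s$ uniformly chosen records in $A_i$. Leave $D^i$ undefined if there are fewer than $s$ such records. Set

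$$L_i:=\frac{(N_i+s)_s\,(\phi_i^\circ)^s}{(a_i+s)_s}.$$

To verify Eq. (9), condition on $N_i$ and on the records outside $E_i$, which both operations preserve. The original count $a_i$ has law $\mathrm{Bin}(N_i,\phi_i^\circ)$. The new count has law $s+\mathrm{Bin}(N_i-s,\phi_i^\circ)$ after the first operation, and $\mathrm{Bin}(N_i+s,\phi_i^\circ)-s$ after the second, with negative values corresponding to an undefined sample. The ratios of these mass functions to the original one are the stated $L_i$. Given the count, the records in $A_i$ and in $E_i\setminus A_i$ have the same conditional law as before. This proves Eq. (9).

Whenever $D^i$ is defined, it arises from $D$ by replacing at most $s$ records.

*Step 4: conclusion.* Almost surely, $\ell_i>0$ implies $\phi_i^\circ>0$. Suppose that $\mathbf x^\circ\notin\mathrm{Val}^*(B^s)$, and let $w:=v_{\mathbf x}$ for the witness $\mathbf x$. By Eq. (12) and $\Lambda\le2^s$,

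$$L_i\ge\Lambda(\ell_i/\phi_i^\circ)^s\ \text{ if }w_i=1,\qquad L_i\ge\Lambda(\phi_i^\circ/u_i)^s\ \text{ if }w_i=-1.$$

The weights $\lambda_i$ are uniform on the support of $w$. Eq. (8) and the inequality of arithmetic and geometric means therefore give $\sum_i\lambda_iL_i\ge\Lambda$.

For Eq. (6), apply Lemma 3 with $F=\{\mathbf x^\circ\notin\mathrm{Val}^*(B^s)\}$ and $r=\rho(B^{4s})$. Any two samples $D^i$ differ in at most $2s$ records. Condition (10) thus follows from fact 2 and Lemma 2(b).

For Eq. (5), take $F=\{\tilde{\mathbf x}\ne\mathbf x^\circ\text{ and }B^s\text{ is robust}\}$ and $r=1$. On $F$ the witness is $\tilde{\mathbf x}$. If $D^i\in F$, then by fact 1 the estimate from $D$ lies in the robust box $B^s(D^i)$, so $\tilde{\mathbf x}(D^i)=\tilde{\mathbf x}(D)$. Hence the vectors $w(D^i)$ with $i\in G$ coincide, and $G\ne\emptyset$ implies $\tilde{\mathbf x}(D)\ne\mathbf x^\circ$. Lemma 3 gives $\Lambda\Pr(F)\le\Pr(\tilde{\mathbf x}\ne\mathbf x^\circ)$. $\square$

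## F Proof of Theorem 5

Order the variables topologically. If a variable has parents, they all belong to the family of its last parent. The row totals of its count table are therefore margins of an earlier table, or equal $N$ if it has no parents. Given the earlier variables of all records, its rows are independent multinomials. The full count vector $a$ thus has probability

$$p(a)=\prod_{\text{rows}}\frac{(\text{row total})!}{\prod_{i\in\text{row}}a_i!}\ \prod_i(\phi_i^\circ)^{a_i},$$

for every nonnegative integer vector that satisfies these constraints on the row totals.

Fix $\mathbf x\ne\mathbf x^\circ$ and put $d:=d(\mathbf x,\mathbf x^\circ)$. Let $a$ be a count vector with $p(a)>0$ for which $\tilde{\mathbf x}=\mathbf x$ and $B^s$ is robust. Define

$$Ta:=a-s\chi(\mathbf x)+s\chi(\mathbf x^\circ).$$

Robustness forces $\ell_i>0$, and so $a_i>s$, on the entries used by $\mathbf x$. Hence $Ta$ is nonnegative. It satisfies the constraints because $\mathbf x$ and $\mathbf x^\circ$ are complete configurations. Every $a_i$, $N_i-a_i$ and $N_i$ changes by at most $s$. By Eq. (13), the estimate from $Ta$ lies in the box $B^s$ of $a$, so $\mathbf x$ is its unique MAP instantiation.

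Consider one of the $d$ tables in which $\mathbf x$ uses an entry $i$ and $\mathbf x^\circ$ uses a different entry $j$. If these lie in different rows, $T$ multiplies the multinomial coefficients of that table by

$$\frac{(a_i)_s}{(N_i)_s}\cdot\frac{(N_j+s)_s}{(a_j+s)_s}\ge\Lambda\Big(\frac{\ell_i}{u_j}\Big)^s,$$

by Eq. (12) and $\Lambda\ge1$. If they lie in the same row, then $a_j+s\le N$, and the multiplier is

$$\frac{(a_i)_s}{(a_j+s)_s}=\Big(\frac{\ell_i}{u_j}\Big)^s\prod_{k=1}^s\Big(1+\frac{k}{a_i-s}\Big)\Big(1+\frac{s-k}{a_j+k}\Big)\ge\Lambda\Big(\frac{\ell_i}{u_j}\Big)^s,$$

because each term of the product is at least $1+s/N$. In both cases, the powers of $\phi^\circ$ contribute a further multiplier $(\phi_j^\circ/\phi_i^\circ)^s$.

The configuration $\mathbf x$ is the witness of $B^s$. Multiplying over the $d$ tables and using Eq. (8), we find $p(Ta)\ge\Lambda^dp(a)$. Since $T$ is injective, summing over $a$ gives

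$$\Lambda^d\Pr(\tilde{\mathbf x}=\mathbf x\text{ and }B^s\text{ is robust})\le\Pr(\tilde{\mathbf x}=\mathbf x).$$

The theorem follows from $\Lambda\ge e^{s^2/(2N)}$. $\square$
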